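# Deterministic line search methods with quadratic termination and few forward trial steps: the optimal complexity exponent is 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonlinear conjugate gradient (CG) method of Neumaier, Kimiaei and Azmi minimizes strictly convex quadratics in $n$ variables within $n$ iterations, using one gradient and two positive trial steps per iteration. For functions that are bounded below and have a Lipschitz continuous gradient, their analysis gives $\mathcal O(n\varepsilon^{-2})$ iterations to reach a gradient norm below $\varepsilon$. We determine how far this combination can be improved. We consider all deterministic line search methods with $n$-step quadratic termination that use one gradient per iteration and, on quadratics, at most $M$ trial steps per line search, all in the downhill direction. For every $\delta>0$, each such method needs $\Omega(\varepsilon^{-5/2+\delta}M^{-1/2})$ iterations in the worst case if $n$ is large enough. A matching method shows that, for fixed $M\ge2$, the optimal dimension-free exponent is $5/2$, and the factor $n$ can be lowered to $n^{1/5+o(1)}$ but no further. If one backward trial step per iteration is allowed, a simple CG method has both quadratic termination and a dimension-free $\mathcal O(\varepsilon^{-2})$ bound.

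**Keywords** Unconstrained optimization · nonlinear conjugate gradients · quadratic termination · line search · lower complexity bounds

*AMS Subject Classification: 90C26; 90C60; 65K05; 65Y20.*

## 1 Introduction

This paper studies what finite termination on quadratics costs when a line search method is applied to the problem

$$\min f(x)\quad\text{s.t. } x\in\mathbb R^n, \tag{1}$$

where $f$ is smooth and possibly nonconvex. The starting point is $x^0=0$, and $\|\cdot\|$ is the Euclidean norm.

### 1.1 Related work

#### *1.1.1 Standard assumptions and complexity*

We work under two assumptions:

(A1) $f(x^0)-\inf f\le\Delta$.

(A2) The gradient $g=\nabla f$ exists and satisfies $\|g(x)-g(x')\|\le\gamma\|x-x'\|$ on $\mathbb R^n$.

The **iteration count** of a method is the first index $k$ with $\|g(x^k)\|<\varepsilon$. All bounds are expressed through

$$R:=\gamma\Delta/\varepsilon^2, \tag{2}$$

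and we assume $R\ge1$. Steepest descent has iteration count $\mathcal O(R)$ in every dimension. Carmon et al. [3] proved that this order is optimal for first-order methods in high dimension.

#### *1.1.2 Quadratic termination*

The CG method of Hestenes & Stiefel [10] minimizes a strictly convex quadratic in at most $n$ iterations. With exact line searches, the classical nonlinear CG and quasi-Newton methods inherit this property. Forsgren & Odland [9] characterize the quasi-Newton schemes that reproduce the CG directions on quadratics. Stoer [16] showed that, under additional conditions, quadratic termination yields local $n$-step quadratic convergence. We ask what it implies for global complexity.

#### *1.1.3 Complexity of conjugate gradient methods*

Chan-Renous-Legoubin & Royer [4] obtain $\mathcal O(\varepsilon^{-2})$ for restarted CG methods, but their restarts can occur on quadratics. Karimi & Vavasis [11] combine finite termination with optimal complexity on convex functions, using a second gradient in each CG iteration. Negative results for particular methods include the worst-case examples of Das Gupta et al. [6] and the nonconvergence examples of Diao [7].

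The closest work is the method `NCG` of Neumaier, Kimiaei & Azmi [15]. It uses the minimal zigzagging direction

$$p^k=p^{k-1}-\lambda_kg^k,\qquad \lambda_k=\frac{\nu+(g^k)^Tp^{k-1}}{\|g^k\|^2},\qquad g^k=g(x^k), \tag{3}$$

for which $(g^k)^Tp^k=-\nu$. Its gradient-free line search `CLS2` makes two positive trial steps on a strictly convex quadratic. A restart is forced after $m\ge n$ iterations. The proof of [15, Theorem 8] gives the iteration bound $\mathcal O(mR)$, which is at best $\mathcal O(nR)$.

The termination result [15, Theorem 7] needs exact steps on quadratics, so it presupposes that the maximal step size of `CLS2` does not interfere. We understand `NCG` in this way, with its default restart tests. If the cap is enforced, termination fails on sufficiently flat quadratics, and our lower bound does not concern that variant.

We are not aware of a published lower bound above $\varepsilon^{-2}$ for the class of terminating methods that are free to place their own trial steps.

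#### *1.1.4 Techniques used*

Our lower bound uses the resisting oracle of Nemirovsky & Yudin [13] and a weighted form of the chain quadratic of Nesterov [14]. It also uses the extension theorem of Wells [17], in the explicit form of Azagra, Le Gruyer & Mudarra [1]. Drori & Shamir [8] used interpolation with a controlled infimum for nonconvex lower bounds. The game in Section 3.2 resembles the angel problem of Conway [5], for which Kutz [12] and Bollobás & Leader [2] gave multiscale strategies. The dyadic argument in Section 4.2 is the one from the Rademacher–Menshov inequality.

### 1.2 An overview of our results

Section 2.1 defines the class $\mathcal Q(n,M)$. It consists of the deterministic line search methods with $n$-step quadratic termination and one gradient per iteration that, on quadratics, make at most $M$ trial steps per line search, all of them forward (downhill). Directions, storage, preconditioning and restarts are arbitrary. `NCG` belongs to $\mathcal Q(n,2)$.

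• For every $\delta>0$, each method in $\mathcal Q(n,M)$ has worst-case iteration count $\Omega(R+R^{5/4-\delta}M^{-1/2})$, provided that $n$ exceeds twice this number (Theorem 3).

• For $M\ge2$, the method `NCG-probe` in $\mathcal Q(n,M)$ has iteration count $\mathcal O(R+R^{5/4}M^{-1/2})$ up to logarithmic factors (Theorem 4). Thus about $\varepsilon^{-1}$ forward trial steps per line search are necessary and sufficient for the exponent $2$.

• For fixed $M\ge2$, the best factor that can replace $n$ in the bound $\mathcal O(nR)$ within this class is $n^{1/5+o(1)}$ (Corollary 1).

• The method `NCG-back` makes one of its two trial steps backward. It has the same evaluation count on quadratics as `NCG`, and its iteration count is at most $16R$ in every dimension (Theorem 5).

Throughout, $C$ denotes absolute constants whose value may change from place to place.

## 2 Line search methods with quadratic termination

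This section defines the class of methods, shows that they must use conjugate directions, and introduces coordinates for a CG run.

### 2.1 The class of methods

A **line search method** is a deterministic procedure of the following form. At $x^k$ it receives $f_k=f(x^k)$ and $g^k$, and it stops if $g^k=0$. Otherwise it chooses a direction $p^k\ne0$ and then, adaptively, finitely many **trial steps** $\alpha$. For each of them it receives the value $f(x^k+\alpha p^k)$ and the slope $g(x^k+\alpha p^k)^Tp^k$. Finally it chooses $\alpha_k\in\mathbb R$ and sets $x^{k+1}=x^k+\alpha_kp^k$. Every choice may depend on all earlier information. Wolfe line searches are covered as long as only the slope of a trial gradient is used.

A trial step is **forward** if $\alpha(g^k)^Tp^k\le0$, and **backward** otherwise. The method has **quadratic termination** if, on every strictly convex quadratic on $\mathbb R^n$, it reaches $g^k=0$ for some $k\le n$. It belongs to $\mathcal Q(n,M)$ if, in addition, each of its line searches on such a quadratic has at most $M$ trial steps, all forward. Once the data are incompatible with a strictly convex quadratic, the trial steps are unrestricted.

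Our two algorithms fall back on the **Goldstein search** along $-g$. It finds $\alpha>0$ such that

$$\mu(\alpha):=\frac{f(x)-f(x-\alpha g)}{\alpha\|g\|^2}\in[\tfrac14,\tfrac34].$$

Under (A1) and (A2), doubling and bisection find such a step in finitely many trials. Since $\mu(\alpha)\ge1-\gamma\alpha/2$, we have $\alpha\ge1/(2\gamma)$, hence

$$f(x)-f(x-\alpha g)\ge\|g\|^2/(8\gamma). \tag{4}$$

As in `CLS2`, we begin with an arbitrary positive trial step and, if $\mu<1$ there, test the quadratic interpolation step next. The search is then exact after two trials on strictly convex quadratics.

### 2.2 Termination forces conjugacy

Put $P_k:=\operatorname{span}(p^0,\dots,p^{k-1})$ and $V_k:=\operatorname{span}(x^1,\dots,x^k)\subseteq P_k$. Let $q(x)=b^Tx+\frac12x^TAx$ be strictly convex with minimizer $\widehat x$. We call $q$ **unresolved at stage $k$** if the method performs at least $k$ iterations on $q$ and $\widehat x\notin P_k$. In this case $g^k\neq0$, so $p^k$ is defined.

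**Theorem 1** *Let a line search method have quadratic termination, and let $q$ be unresolved at stage $k\le n-1$. Then*

$$\dim V_k=k,\qquad g^k\perp P_k,\qquad Ap^k\perp P_k,\qquad (g^k)^Tp^k\ne0. \tag{5}$$

*Proof* Call a symmetric matrix $E$ *invisible* if $EV_k=0$ and $x^TEx=0$ on $P_k$. Replacing $A$ by $A+E$ then changes no information received before the choice of $p^k$. Hence it does not change $p^k$. Below, $\tau$ is small enough to preserve positive definiteness. We use downward induction on $k$.

Let $k=n-1$. Choose $w\perp P_k$ with $w^T\widehat x\ne0$. For each $v\perp V_k$, the matrix $\tau(vw^T+wv^T)$ is invisible. By termination, the perturbed minimizers lie on the line $x^k+\mathbb Rp^k$. Differentiation at $\tau=0$ gives

$$(w^T\widehat x)v+(v^T\widehat x)w\in\mathbb R\,Ap^k .$$

The left side is injective in $v$: if it vanishes, multiplication by $\widehat x^T$ gives $v^T\widehat x=0$, and then $v=0$. Hence $\dim V_k^\perp=1$. The choice $v=w$ shows that $Ap^k$ is parallel to $w$. Moreover, $g^k=A(x^k-\widehat x)$ is a nonzero multiple of $Ap^k$. This proves (5).

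Now let $k\le n-2$. Suppose first that $\widehat x\in P_{k+1}$. Choose $0\ne w\perp P_{k+1}$ and $v\perp P_k$ with $v^T\widehat x\ne0$, and add $\tau(vw^T+wv^T)$ to $A$, with $\tau\neq0$. This perturbation is invisible and leaves $q$ unchanged on $P_{k+1}$, so it does not affect (5). The point $\widehat x$ still minimizes the function on $P_{k+1}$, but the gradient there is now $\tau(v^T\widehat x)w\ne0$. We may therefore assume that $q$ is unresolved at stage $k+1$.

By induction, $\dim V_{k+1}=k+1$ and $g^{k+1}\perp P_{k+1}$. Hence $\dim V_k=k$, $p^k\notin P_k$, and

$$\alpha_k=-\frac{(g^k)^Tp^k}{(p^k)^TAp^k}\ne0.$$

Choose $v\perp P_k$ with $v^Tp^k=1$. The matrix $\tau vv^T$ is invisible, and for small $\tau$ the perturbed quadratic remains unresolved at stage $k+1$. The induction hypothesis, applied to it, gives

$$g^k-\frac{(g^k)^Tp^k}{(p^k)^TAp^k+\tau}\,Ap^k\perp P_k .$$

The coefficient varies with $\tau$, so both $g^k$ and $Ap^k$ are orthogonal to $P_k$. □

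### 2.3 Coordinates for a CG run

Given **curvatures** $c_0,c_1,\ldots>0$, put $t_0:=0$ and $t_{k+1}:=t_k+1/c_k$. Let $e^0,\dots,e^N$ be the unit vectors of $\mathbb R^{N+1}$, and write $\mathbf 1^k:=e^0+\dots+e^k$. The $k$th **ray** consists of the points

$$z(k,t):=\sum_{i\le k}(t-t_i)e^i,\qquad t\ge t_k.$$

We call $t$ the **position** of the point. The ray has direction $\mathbf 1^k$ and starts at $z^k:=z(k,t_k)$, which equals $z(k-1,t_k)$ for $k\ge1$. The rays have no other common points. On the $k$th ray we consider the parabola

$$\phi_k(t):=-\frac{t_k}2-(t-t_k)+\frac{c_k}2(t-t_k)^2=-\frac{t_{k+1}}2+\frac{c_k}2(t-t_{k+1})^2. \tag{6}$$

With $\phi_{-1}:=0$ and $c_{-1}:=0$, we have

$$\phi_k(t)-\phi_{k-1}(t)=-(t-t_k)+\tfrac12(c_k-c_{k-1})(t-t_k)^2, \tag{7}$$

$$\|z(i,t)-z(k,t')\|^2=(i+1)(t-t')^2+\sum_{i<j\le k}(t'-t_j)^2\qquad(i\le k). \tag{8}$$

A **probe** is a pair $(i,t)$ with $t\ge t_i$. It represents the forward trial step $t-t_i$ in iteration $i$. A function $F$ **matches** the curvatures and a set of probes if

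$$F(z^k)=-t_k/2,\qquad\nabla F(z^k)=-e^k\qquad(0\le k\le N), \tag{9}$$

$$F(z(i,t))=\phi_i(t),\qquad\nabla F(z(i,t))^T\mathbf 1^i=\phi_i'(t)\qquad\text{for all probes }(i,t). \tag{10}$$

The gain in iteration $k$ is $1/(2c_k)$. Both of our bounds come down to the question of how large the $c_k$ can be when the Lipschitz constant of $\nabla F$ is fixed. For fixed $M\ge2$, the answer is roughly $k^{1/5}$.

## 3 A lower bound for forward trial steps

The proof has three parts:

- Subsection 3.1 constructs a matching function when the curvatures vary slowly and the iterates avoid recent probes.
- Subsection 3.2 solves the resulting avoidance problem.
- Subsection 3.3 applies both results to an arbitrary method.

### 3.1 A matching function

We use the following consequence of [1, Theorem 3.4].

**Theorem 2** *Let $\Gamma\subseteq\mathbb R^d$, $\phi:\Gamma\to\mathbb R$ and $G:\Gamma\to\mathbb R^d$. Suppose that, for all $z,z'\in\Gamma$,*

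$$\|G(z)-G(z')\|\le L\|z-z'\|,\qquad|\phi(z')-\phi(z)-G(z)^T(z'-z)|\le L\|z-z'\|^2. \tag{11}$$

*Then for every $\Lambda\ge5L$ there is a function $F_0$ on $\mathbb R^d$ with $\Lambda$-Lipschitz gradient such that $F_0=\phi$ and $\nabla F_0=G$ on $\Gamma$, and $F_0\ge\inf_\Gamma\big(\phi-\|G\|^2/(2\Lambda)\big)$.*

*Proof* For $\Lambda\ge5L$, (11) implies the hypothesis of [1, Theorem 3.4], namely

$$\phi(z')-\phi(z)-\tfrac12(G(z)+G(z'))^T(z'-z)\le\tfrac\Lambda4\|z-z'\|^2-\tfrac1{4\Lambda}\|G(z)-G(z')\|^2.$$

That theorem gives the extension $F_0=\operatorname{conv}(H+\frac\Lambda2\|\cdot\|^2)-\frac\Lambda2\|\cdot\|^2$, where conv denotes the convex envelope and

$$H(x)=\inf_{z\in\Gamma}\big\{\phi(z)+G(z)^T(x-z)+\tfrac\Lambda2\|x-z\|^2\big\}.$$

Since $\inf H+\frac\Lambda2\|\cdot\|^2$ is a convex minorant of $H+\frac\Lambda2\|\cdot\|^2$, we have $F_0\ge\inf H$. This is the stated bound. □

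Fix $N\ge1$ and $K\ge16$, and define the target curvatures

$$a_k:=4(1+k/K)^{1/5}.$$

They satisfy $4\le a_k\le4(k+1)^{1/5}$ and $0\le a_{k+1}-a_k\le1/K$.

**Proposition 1** *Suppose that*

$$a_k/2\le c_k\le2a_k,\qquad|c_k-a_k|\le4\qquad(0\le k\le N). \tag{12}$$

*Let a set of probes $(i,t)$ with $i<N$ satisfy*

$$|t-t_k|\ge\frac2{\sqrt K\,a_k^2}\qquad\text{whenever } k\le N\text{ and }2\le k-i<a_k. \tag{13}$$

*Then there is a matching function $F\ge-CN/a_N$ whose gradient is Lipschitz continuous with an absolute constant $\gamma_0$.*

*Proof* We record three consequences of (12).

(a) $|c_k-c_{k-1}|\le9$ and $t_{k+1}-t_k\le1/2$.

(b) $t_k\le3k/a_k$ for $k\le N+1$. Indeed, summing $a_{k-1}/a_j\le(k/(j+1))^{1/5}$ over $j<k$ gives $t_k\le\frac52k/a_{k-1}$.

(c) If $i<k$ and $t_k-t_i\le3$, then $k-i\le6a_k$, hence $a_i\ge a_k/2$. In particular, for each $k$ at most $Ca_k$ indices $i$ satisfy $|t_i-t_k|\le3$.

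*Step 1: gradients on the rays.* Let $\Gamma$ be the union of the rays $0,\dots,N$. Put $w(s):=\max(0,1-|s|)$. Let $\omega$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. For $z=z(k,t)$ define $\phi(z):=\phi_k(t)$ and

$$Y(t):=\sum_{i=0}^Nw(t-t_i)e^i,\qquad\psi(z):=\sum_{i=0}^N\big((c_i-c_{i-1})z_i-\min(1,z_i)\big),$$

$$\theta(z):=\frac{\psi(z)}{1+\|z\|_1},\qquad G(z):=-\omega(t-t_k)Y(t)+\theta(z)(z+e^0).$$

By (a), both representations of $z^k$ give the same $G$. If $t-t_k>1$, then $w(z_i)=0$ for all $i\le k$. So in every case the components $i\le k$ of the first term of $G$ are $-w(z_i)$. Differentiating and summing (7) gives

$$\psi(z)=\phi_k'(t)+\sum_{i\le k}w(z_i). \tag{14}$$

Since $(z+e^0)^T\mathbf 1^k=1+\|z\|_1$, it follows that

$$G(z)^T\mathbf 1^k=\phi_k'(t). \tag{15}$$

We also have

$$\frac{\|z+e^0\|}{1+\|z\|_1}\le\frac C{\sqrt{k+1}}. \tag{16}$$

This is clear for $k=0$. For $k\ge1$ we have $t\ge t_1\ge1/8$, so $\|z+e^0\|\le9t\sqrt{k+1}$. For $i\le k/2$, (b) gives $t_k-t_i\ge k/(4a_k)\ge t_k/12$, hence $z_i\ge t/12$. Thus $\|z\|_1\ge(k+1)t/24$, which proves (16).

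By (14) and (c), $|\psi(z)|\le Ca_k(1+t-t_k)$. Also $\|Y(t)\|^2\le Ca_k$ when $t-t_k\le2$. With (16) we obtain

$$\|G(z(k,t))\|\le C\sqrt{a_k}\,(1+t-t_k). \tag{17}$$

*Step 2: verification of (11) with an absolute constant.* Let $z=z(k,t)$ and $z'=z(l,t')$ with $k\le l$. The point $z(k,t')$ lies in $\Gamma$ and splits $z'-z$ into two orthogonal parts. It therefore suffices to treat pairs on the same ray and pairs with the same position. Once $G$ is known to be Lipschitz continuous, the second inequality in (11) need only be checked for one ordering of each pair.

Consider first the second term of $G$. By (a), $|\theta|\le10$ and $|\psi(z')-\psi(z)|\le10\|z'-z\|_1$. Hence

$$|\theta(z')-\theta(z)|\le\frac{20\|z'-z\|_1}{1+\|z'\|_1}\le\frac{20\sqrt{l+1}\,\|z'-z\|}{1+\|z'\|_1}.$$

This term of $G$ changes by $\theta(z)(z'-z)+(\theta(z')-\theta(z))(z'+e^0)$. By (16), the change has norm at most $C\|z'-z\|$.

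Now consider the first term of $G$. Along ray $k$, (c) shows that it is Lipschitz continuous in $t$ with constant $C\sqrt{a_k}\le C\sqrt{k+1}$. By (8), this is what we need. For $t=t'$, write

$$\Omega:=\omega(t-t_l)-\omega(t-t_k)=\sum_{k<i\le l}\big(\omega(t-t_i)-\omega(t-t_{i-1})\big)\in[0,1].$$

Suppose that $d\ge1$ summands are nonzero. Each of them has $1/2<t-t_i<2$ and, by (c), is at most $1/c_{i-1}\le4/a_l$. Moreover, $t-t_l<2$. Consequently,

$$\|\Omega Y(t)\|^2\le\Omega\cdot Ca_l\le Cd\le C\sum_{k<i\le l}(t-t_i)^2=C\|z'-z\|^2.$$

So $G$ is Lipschitz continuous with an absolute constant.

On ray $k$, (15) shows that the Taylor remainder in (11) equals $\frac12c_k(t-t')^2\le C\|z-z'\|^2$. For $t=t'$ and $k<i\le l$, we have $G_i(z')=-w(z_i')+\theta(z')z_i'$, so $|G_i(z')+1|\le11z_i'$. With (7) and (a), this gives

$$|\phi(z')-\phi(z)-G(z')^T(z'-z)|\le C\sum_{k<i\le l}(z_i')^2=C\|z'-z\|^2.$$

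This proves (11).

By (6), $\phi_k(t)\ge-t_{k+1}+c_k(t-t_k)^2/4$. We apply Theorem 2 with a sufficiently large absolute constant $\Lambda$. By (17), the extension satisfies $F_0\ge-t_{N+1}-a_N$.

*Step 3: correction at the iterates.* The function $F_0$ satisfies (9) and (10), except for the gradients in (9). Put

$$d^k:=-e^k-G(z^k),\qquad\rho_k:=\sqrt{a_k}/50,$$

$$F(z):=F_0(z)+\sum_{k=0}^N\Big(1-\frac{\|z-z^k\|^2}{\rho_k^2}\Big)_+^3\,(d^k)^T(z-z^k).$$

Since $a_k^{3/2}\le8\sqrt{k+1}$, we have

$$\|z^{k+1}-z^k\|=\sqrt{k+1}/c_k\ge\sqrt{a_k}/16. \tag{18}$$

Each coordinate of $z^k$ is nondecreasing in $k$. Hence (18) shows that the closed balls with centers $z^k$ and radii $\rho_k$ are disjoint, and (9) follows.

By (17), $\|d^k\|\le C\rho_k$. So each added term has Hessian norm at most $C$ and absolute value at most $Ca_N$. Thus $\nabla F$ has an absolute Lipschitz constant. By (b) and $a_N^2\le32N$, we get $F\ge-CN/a_N$.

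It remains to show that the $k$th added term does not disturb (10) at a probe $(i,t)$. By (15), $d^k$ is orthogonal to $\mathbf 1^k$ and, if $k\ge1$, to $\mathbf 1^{k-1}$. So the term vanishes identically on rays $k-1$ and $k$. Rays $i>k$ have distance at least $\sqrt{k+1}/c_k>\rho_k$ from $z^k$. For $i\le k-2$, let $D:=\|z(i,t)-z^k\|$ and use (8):

- If $k\le K$, then $a_k<5$ and $D\ge t_k-t_{k-1}>1/10>\rho_k$.
- If $k-i\ge a_k$, then $k-i-1\ge\frac34a_k$, and $D^2\ge\sum_{j=1}^{k-i-1}j^2/(2a_k)^2\ge9a_k/256>\rho_k^2$.
- Otherwise $k>K$ and $k-i<a_k$. Then $i+1\ge k/2$ and $a_k^5\le2048k/K$. By (13), $D^2\ge2k/(Ka_k^4)\ge a_k/1024>\rho_k^2$.

In each case the probe lies outside the ball. □

### 3.2 Avoiding the probes

The method places its probes after seeing the earlier curvatures, so (13) must be arranged without knowledge of future probes. We formulate this as a game with rounds $j=1,\dots,N+1$.

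In round $j$, an opponent announces at most $h$ **obstacles** $(k,\zeta)$. Here $\zeta\in\mathbb R$, and the **time** $k$ is an integer with $j\le k\le N+1$ and $k-j<a_k$. We then choose a number $\xi_j$. The initial value is $\xi_0=0$.

**Proposition 2** *Let $S\ge1$ and $B\ge5$ be integers with $a_{N+1}\le B^S$. There is a strategy ensuring $|\xi_k|\le a_k$ and $|\xi_k-\xi_{k-1}|\le1$ for all $k\ge1$, and*

$$|\xi_k-\zeta|\ge r:=\frac1{2(S+2)40^SBh}\qquad\text{for every obstacle }(k,\zeta).$$

*Proof* Put $v:=1/(S+2)$. We construct functions $\eta_1,\dots,\eta_S$ of time and write $X_s:=\eta_{s+1}+\dots+\eta_S$, with $X_S=0$.

*The function $\eta_s$.* Write $J=B^s$, and let $i_s\ge1$ be the least integer with $a_{i_sJ}\ge J$. For each $i\ge i_s$ we will select $\tau_i\in[iJ,(i+1)J]$. Put $\eta_s(k)=0$ for $k\le\tau_{i_s}$, and otherwise

$$\eta_s(k)=(-1)^iv(k-\tau_i),\qquad\text{where $\tau_i$ is nearest to }k.$$

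This defines a continuous function of real $k$ with Lipschitz constant $v$. The index $i$ is used only when $|k-\tau_i|\le J$, hence only for $k\in I_i:=[(i-1)J,(i+2)J]$. If $\eta_s(k)\ne0$, then $a_k\ge J$. Therefore $|\eta_s(k)|\le va_k$.

We select $\tau_i$ in round $(i-2)J$, or at the start if this number is not positive. We choose it to minimize the number of obstacles announced so far that satisfy

$$k\in I_i,\qquad|\zeta-X_s(k)-(-1)^iv(k-\tau_i)|\le3vJ/B. \tag{19}$$

With this timing, $\eta_s$ is known $B^s$ rounds in advance. Hence $X_s$ is known $B^{s+1}\ge4J$ rounds in advance, which suffices to evaluate (19).

*Counting obstacles.* Call an obstacle *$s$-close* if $|\zeta-X_s(k)|\le3vB^s$. For the completed game, let $n_s$ be the largest number of $s$-close obstacles with times in an interval of length $3B^s$. We claim that

$$n_s\le40^{S-s}B^{s+1}h\qquad(0\le s\le S). \tag{20}$$

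A time interval of length $\ell$ on which $a_k\le a$ contains at most $(\ell+a+1)h$ obstacles. Thus $n_S\le5B^Sh$, which gives (20) for $s=S$.

For the step from $s$ to $s-1$, let $I$ be an interval of length $3J/B$, where $J=B^s$. If $I$ begins before $(i_s+1)J$, then $a_k\le a_{(i_s-1)J}+3J/K\le2J$ on $I$. In this case $I$ contains at most $4Jh$ obstacles.

Otherwise, each $(s-1)$-close obstacle with time in $I$ satisfies (19) for one of the at most four indices $i$ with $I_i\cap I\ne\emptyset$. Fix such an $i$. At most $4Jh$ obstacles with times in $I_i$ are announced after the selection of $\tau_i$.

If an earlier obstacle satisfies (19) for some admissible value of $\tau_i$, then it is $s$-close, because $|k-\tau_i|\le2J$. So there are at most $n_s$ such obstacles. Each satisfies (19) for a fraction at most $6/B$ of the admissible values. The minimizing value therefore leaves at most $6n_s/B$ of them.

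In both cases the count is at most $24n_s/B+16Jh$. This bounds $n_{s-1}$, and (20) follows.

*The choice of $\xi_k$.* In round $k$, all obstacles with time $k$ are known, and at most $40^SBh=v/(2r)$ of them are $0$-close. Their $r$-neighborhoods have total length at most $v$. Choose $\xi_k\in[X_0(k)-v,X_0(k)+v]$ outside these neighborhoods. The remaining obstacles with time $k$ have distance more than $2v\ge r$ from $\xi_k$. Finally, $|\xi_k|\le Sva_k+v\le a_k$ and $|\xi_k-\xi_{k-1}|\le(S+2)v=1$. □

### 3.3 The lower complexity bound

**Theorem 3** *For every $\delta>0$ there is $\kappa_\delta\in(0,1]$ with the following property. Let $\gamma,\Delta,\varepsilon>0$ with $R\ge1$, and let $M,N,n$ be positive integers with*

$$N\le\kappa_\delta\max\big(R,\;R^{5/4-\delta}M^{-1/2}\big),\qquad n\ge2N+1.$$

*Then for each method in $\mathcal Q(n,M)$ there is a function satisfying (A1) and (A2) on which $\|g^k\|=\varepsilon$ for $k=0,\dots,N$.*

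*Proof* The class $\mathcal Q(n,M)$ is invariant under rescaling of $x$ and $f$. We may thus assume $\varepsilon=1$, $\gamma=\gamma_0$ and $\Delta=R/\gamma_0$. Put

$$S:=\lceil1/(8\delta)\rceil,\qquad B:=\lceil5(N+2)^{1/(5S)}\rceil,\qquad h:=5M,\qquad K:=4/r^2,$$

with $r$ as in Proposition 2. Then $K\ge16$ and $a_{N+1}\le B^S$.

*Step 1: choice of the curvatures.* We play the game and set

$$t_k:=\overline t_k+\xi_k/a_k^2,\qquad\overline t_k:=\sum_{j<k}1/a_j,\qquad c_k:=1/(t_{k+1}-t_k).$$

A probe $(i,t)$ is announced in round $i+2$. It produces the obstacle $(k,a_k^2(t-\overline t_k))$ for every $k\le N$ with $2\le k-i<a_k$ and $|t-\overline t_k|\le2/a_k$. Since $\overline t_{k+5}-\overline t_k>4/a_k$, there are at most five such $k$. So $M$ probes per ray give at most $h$ obstacles per round. The curvature $c_k$ is determined in round $k+1$, and it depends only on probes on rays $i<k$.

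The bounds on $\xi_k$ give

$$\Big|t_{k+1}-t_k-\frac1{a_k}\Big|\le\frac1{a_{k+1}^2}+a_k\Big(\frac1{a_k^2}-\frac1{a_{k+1}^2}\Big)\le\frac2{a_k^2}.$$

As $a_k\ge4$, this implies (12). If a probe produces an obstacle with time $k$, then (13) follows from Proposition 2. For the other $k$ occurring in (13), we have $|t-t_k|\ge1/a_k$, which is stronger.

*Step 2: the run on quadratics.* We construct orthonormal vectors $u^0,\dots,u^N$ and directions $p^0,\dots,p^{N-1}$ such that

$$(u^j)^Tp^i=1\quad(j\le i),\qquad(u^j)^Tp^i=0\quad(j>i). \tag{21}$$

At stage $k$ we have $u^0,\dots,u^k$, and $p^i,c_i$ for $i<k$. Define

$$q_k(x):=-(u^0)^Tx+\frac12\sum_{i<k}c_i\big((u^i-u^{i+1})^Tx\big)^2+\frac12\operatorname{dist}(x,P_k)^2.$$

By (21), $(u^i-u^{i+1})^Tp^j$ is $1$ for $i=j$ and $0$ otherwise. So the Hessian $A_k$ of $q_k$ is positive definite, and $A_kp^i=c_i(u^i-u^{i+1})$. With $x^j:=\sum_{i<j}p^i/c_i$, we have

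$$\nabla q_k(x^j)=-u^j\quad(j\le k),\qquad q_k(x^i+\alpha p^i)=\phi_i(t_i+\alpha)\quad(i<k). \tag{22}$$

The induction hypothesis is that, on $q_k$, the method produces $x^0,\dots,x^k$ and, up to nonzero factors, $p^0,\dots,p^{k-1}$. For $k=0$, any unit vector $u^0$ will do.

Let $k<N$. Since $x^k\in P_k$ and $0\ne\nabla q_k(x^k)\perp P_k$, the quadratic $q_k$ is unresolved at stage $k$. By Theorem 1, the next direction $p^k$ has the same nonzero inner product with each of $u^0,\dots,u^k$. Rescale $p^k$ to make this product $1$. Since $2k+2<n$, we can choose a unit vector $u^{k+1}$ orthogonal to $u^0,\dots,u^k,p^0,\dots,p^k$. Take $c_k$ from Step 1.

By (22), $q_{k+1}$ and $q_k$ give the same answers until $p^k$ is chosen. At $x^k+p^k/c_k$, the gradient of $q_{k+1}$ is $-u^{k+1}\perp P_{k+1}$. So this point minimizes $q_{k+1}$ on $P_{k+1}$, and $q_{k+1}$ is unresolved at stage $k+1$. By Theorem 1, the method moves to this point. Its line search on $q_{k+1}$ makes at most $M$ trial steps $\alpha\ge0$, which we record as probes $(k,t_k+\alpha)$. This completes the induction. Round $N+1$ supplies $c_N$.

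*Step 3: the hard function.* Let $F$ be given by Proposition 1. Put $U:=(u^0,\dots,u^N)$ and $f(x):=F(U^Tx)$. By (21), $U^Tp^i=\mathbf 1^i$ and $U^T(x^i+\alpha p^i)=z(i,t_i+\alpha)$. By (9), (10) and (22), $f$ gives the same answers as $q_N$ during the first $N$ iterations. Hence $g^k=-u^k$ for $k\le N$.

The function $f$ satisfies (A2). With a constant $C_\delta$ depending only on $\delta$,

$$f(0)-\inf f\le\frac{CN}{a_N}\le C\min\big(N,K^{1/5}N^{4/5}\big)\le C_\delta\min\big(N,\;M^{2/5}N^{4/5+2/(25S)}\big).$$

Since $N\le R^{5/4}$, we have $N^{2/(25S)}\le R^{4\delta/5}$. So the right side is at most $C_\delta\kappa_\delta^{4/5}R$. For sufficiently small $\kappa_\delta$, this is at most $R/\gamma_0$, which proves (A1). □

## 4 `NCG-probe`, a method with the optimal exponent

This section shows that the exponents in Theorem 3 cannot be improved when $M\ge2$. The method serves only this purpose: it stores all gradients and tests equations exactly.

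### 4.1 The `NCG-probe` algorithm

The method uses (3) with $\nu=1$ as long as the data look like a CG run on a quadratic. It schedules two kinds of probes.

For each power of two $E$, the iterations $E\le k<2E$ form an **epoch**. Put

$$J:=\lceil(E/M^2)^{1/5}\rceil.$$

Split the epoch into $\lfloor E/(14J)\rfloor$ **blocks** of $14J$ consecutive iterations and a remainder.

• **Far probes.** Every iteration of the epoch is assigned the position $t^*:=2Et_1$.

• **Near probes.** For a block starting at $l$, divide the interval

$$W:=\big[t_l+5J/c_l,\;t_l+(5J+2)/c_l\big]$$

into $J(M-1)$ equal parts. Distribute their midpoints over the iterations $l+1,\dots,l+J$, giving $M-1$ to each.

Far probes force the curvatures to vary slowly on average. When they do vary slowly, some iterate lands in $W$, close to a near probe, and this bounds the curvature itself.

**Algorithm 1** `NCG-probe`**, CG with scheduled forward probes**

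```
Purpose: quadratic termination with the optimal exponent in Q(n,M)
Requirements: M >= 2
p^{-1} = 0; t_0 = 0;
for k = 0,1,... do
    if g^k = 0, stop; end
    p^k = p^{k-1} - g^k/||g^k||^2;
    try the steps t - t_k for all assigned positions t > t_k,
        or the step 1 if there is no such position;
    test: for some c_k > 0, every trial step a satisfies
        f(x^k + a p^k) = f_k - a + c_k a^2/2;
    if the test fails, leave the loop; end
    x^{k+1} = x^k + p^k/c_k; t_{k+1} = t_k + 1/c_k;
    test: f_{k+1} = f_k - 1/(2c_k), and g^{k+1} is orthogonal to g^0,...,g^k;
    if the test fails, step back to x^k and leave the loop; end
end for
continue by steepest descent with the Goldstein search;
```

### 4.2 Complexity of `NCG-probe`

**Theorem 4** *For $M\ge2$,* `NCG-probe` *belongs to $\mathcal Q(n,M)$. Under (A1) and (A2), with $R\ge1$, its iteration count is at most*

$$C\Big(R\log(2R)+\big(R\log(2R)\big)^{5/4}M^{-1/2}\Big),$$

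*and also at most $Cn^{1/5}\log(2n)\,R$.*

*Proof* On a strictly convex quadratic, the loop is the linear CG method with rescaled directions, and all tests succeed. This proves the first assertion.

For general $f$, assume $\|g^0\|\ge\varepsilon$. Let $N$ be the largest index such that iterations $0,\dots,N-1$ pass both tests and $\|g^k\|\ge\varepsilon$ for all $k\le N$. Orthogonality gives $N<n$. By (4), the iteration count is at most $N+2+8R$. We may assume $N\ge128$. Let $E\ge64$ be the power of two with $2E\le N<4E$. Define

$$F(z):=f\Big(-\sum_{i=0}^Nz_i\frac{g^i}{\|g^i\|^2}\Big)-f_0.$$

The gradients are orthogonal, so $\nabla F$ has Lipschitz constant $\Lambda:=\gamma/\varepsilon^2$. The tests imply (9), and $F(z(i,t))=\phi_i(t)$ at all probes with $i<N$. From (9) and (A1),

$$1\le\Lambda t_1,\qquad\Lambda t_N\le2R.$$

We shall prove that

$$E\le CRJ\log E. \tag{23}$$

If $t_{2E}>Et_1$, then $E\le2R$ and we are done. So assume $t_{2E}\le t^*/2$.

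*Step 1: far probes.* For $E\le i<2E$, put $Z^i:=z(i,t^*)$ and $H^i:=\nabla F(Z^i)$. We have $Z^i-Z^{i-1}=D_ie^i$, where $D_i:=t^*-t_i\in[t^*/2,t^*]$. Therefore

$$\|H^i-H^j\|\le\Lambda t^*\sqrt{|i-j|},\qquad\|H^E\|\le1+\Lambda t^*\sqrt{E+1}.$$

For $E<i<2E$, Taylor's inequality at $Z^i$ and (7) give

$$\big|-1+\tfrac12(c_i-c_{i-1})D_i-H_i^i\big|\le\Lambda D_i/2.$$

Since $\Lambda t^*\ge1$, we obtain $|c_i-c_{i-1}|\le5\Lambda+4|H_i^i|/t^*$.

For $0\le s\le\log_2E$, let $i(s)$ be $i$ rounded down to a multiple of $2^s$, and put $y^s:=(H_i^{i(s)})_{E\le i<2E}$. The epoch splits into $E/2^s$ dyadic intervals of length $2^s$. On each of them, $y^s-y^{s+1}$ is part of a single vector $H^{i(s)}-H^{i(s+1)}$, whose norm is at most $\Lambda t^*2^{s/2}$. Hence $\|y^s-y^{s+1}\|\le\Lambda t^*\sqrt E$.

The last vector $y^s$ is part of $H^E$, and $y^0=(H_i^i)_i$. Summation over $s$ gives $\|y^0\|\le C\Lambda t^*\sqrt E\log E$, and thus

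$$\sum_{E<i<2E}(c_i-c_{i-1})^2\le C\Lambda^2E\log^2E. \tag{24}$$

*Step 2: near probes.* Consider a block starting at $l$, and put $b:=1/c_l$. Call the block *regular* if all its curvatures lie in $[c_l/2,2c_l]$.

In a regular block, the increments $t_{i+1}-t_i$ lie in $[b/2,2b]$. Thus $t_{l+J+1}\le t_l+4Jb$ and $t_{l+14J}\ge t_l+7Jb$. It follows that all near probes were tried, and that $t_k\in W$ for some $k$ with $l+J+1<k\le l+14J$. Choose a near probe $(i,t)$ with $|t-t_k|\le2b/(JM)$. Since $t-t_{i+1}\ge Jb$, (6) and (9) give

$$F(z(i,t))-F(z^k)\ge\tfrac12c_i(Jb)^2\ge J^2b/4.$$

By (8) and $E\le M^2J^5$,

$$\|z(i,t)-z^k\|^2\le2E\Big(\frac{2b}{JM}\Big)^2+14J(7Jb)^2\le CJ^3b^2.$$

Both points have zero $k$th coordinate, so their difference is orthogonal to $\nabla F(z^k)=-e^k$. Taylor's inequality at $z^k$ now gives $J^2b\le C\Lambda J^3b^2$. Hence $c_l\le C\Lambda J$ in every regular block.

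*Step 3: combination.* For any block, let $V$ be the sum of $(c_i-c_{i-1})^2$ over $l<i<l+14J$. Then $|c_i-c_l|\le\sqrt{14JV}$ within the block. If the block is not regular, this implies $c_l\le2\sqrt{14JV}$. So in every block,

$$c_i\le C\big(\Lambda J+\sqrt{JV}\big).$$

Since $E\ge64$, we have $E\ge14J$, and there are at least $E/(28J)$ blocks. By (24), at least half of them have $V\le C\Lambda^2J\log^2E$. These blocks contain at least $E/4$ iterations, each with $c_i\le C\Lambda J\log E$. Therefore

$$2R\ge\Lambda\sum_{i<2E}\frac1{c_i}\ge\frac E{CJ\log E},$$

which is (23).

It follows that $N\le CR\,\big(1+(N/M^2)^{1/5}\big)\log N$. With $N<n$, this gives the second bound of the theorem. It also shows that $N\le CR\log N$ or $N\le C(R\log N)^{5/4}M^{-1/2}$. Either inequality implies $\log N\le C\log(2R)$, and the first bound follows. □

**Corollary 1** *Fix $M\ge2$.*

*(i) The best bound on the iteration count that methods in $\mathcal Q(n,M)$ can guarantee for all $n$ under (A1) and (A2) is $R^{5/4+o(1)}$ as $R\to\infty$. For fixed $\gamma$ and $\Delta$, this is $\varepsilon^{-5/2+o(1)}$.*

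*(ii) Let $C^*(n)$ be the infimum of all $C'$ such that some method in $\mathcal Q(n,M)$ has iteration count at most $C'R$ whenever (A1), (A2) and $R\ge1$ hold. Then $C^*(n)=n^{1/5+o(1)}$ as $n\to\infty$.*

*Proof* Part (i) and the upper bound in (ii) follow from Theorems 3 and 4. For the lower bound in (ii), apply Theorem 3 with $N=\lfloor(n-1)/2\rfloor$ and $R=(N\sqrt M/\kappa_\delta)^{1/(5/4-\delta)}$. This gives $C^*(n)\ge N/R$, and $\delta>0$ can be arbitrarily small. □

## 5 `NCG-back`, a method with one backward trial step

This section shows that Theorem 3 fails without the restriction to forward trial steps.

### 5.1 The `NCG-back` algorithm

The direction (3) satisfies

$$x^k-\alpha_{k-1}p^k=x^{k-1}+\alpha_{k-1}\lambda_kg^k. \tag{25}$$

Seen from $x^k$, the function value at this point measures the curvature along $p^k$. Seen from $x^{k-1}$, it measures the curvature along $g^k$. The first number determines the CG step, and the second predicts the gain of a steepest descent step. We accept the CG step if it achieves a fixed fraction of that gain.

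Karimi & Vavasis [11] also use a progress test that CG always passes on quadratics. Identity (25) provides our test without an additional evaluation and without knowledge of $\gamma$.

**Algorithm 2** `NCG-back`**, CG with a backward trial step**

```
Purpose: quadratic termination with dimension-free complexity O(R)
for k = 0,1,... do
    if g^k = 0, stop; end
    if k = 0 or alpha_{k-1} = 0,                        ▷ restart
        p^k = -g^k; nu = ||g^k||^2;
        find alpha_k by the Goldstein search;
    else
        compute lambda_k and p^k by (3); alpha_k = 0;
        if lambda_k ≠ 0,
            fb = f(x^k - alpha_{k-1} p^k);              ▷ backward trial step
            d = alpha_{k-1} lambda_k g^k;
            gamma_k = 2(fb - f_{k-1} - (g^{k-1})^T d)/||d||^2;
            c = 2(fb - f_k - alpha_{k-1} nu)/alpha_{k-1}^2;
            if gamma_k > 0 and c > 0 and
               f_k - f(x^k + (nu/c) p^k) >= ||g^k||^2/(8 gamma_k),
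                alpha_k = nu/c;                         ▷ CG step accepted
            end
        end
    end
    x^{k+1} = x^k + alpha_k p^k;
end for
```

### 5.2 Finite termination and complexity of `NCG-back`

**Theorem 5** *(i) On a strictly convex quadratic,* `NCG-back` *produces the linear CG iterates. Besides the data at $x^0$, it needs at most $n$ gradients and $2n$ function values.*

*(ii) Under (A1) and (A2), its iteration count is at most $16R$.*

*Proof* (i) Let $A$ be the Hessian. The first line search is exact. Suppose that $x^0,\dots,x^k$ are CG iterates and $g^k\neq0$. Then $\lambda_k=\nu/\|g^k\|^2>0$, and $p^k$ is a multiple of the CG direction. Moreover, $c=(p^k)^TAp^k$, so $\nu/c$ is the exact step.

By (25), $\gamma_k=(g^k)^TAg^k/\|g^k\|^2$. Exact minimization along $-g^k$ would thus gain $\|g^k\|^2/(2\gamma_k)$. The next CG iterate minimizes $f$ on $\operatorname{span}(g^0,\dots,g^k)$, so it gains at least as much and is accepted. Each iteration uses two function values and one gradient.

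(ii) By (25) and (A2), $\gamma_k\le\gamma$. Together with (4), this shows that every nonzero step gains at least $\|g^k\|^2/(8\gamma)$. Hence at most $8R$ nonzero steps start at points with $\|g^k\|\ge\varepsilon$. Every zero step is followed by a nonzero step from the same point. □

## 6 Conclusion

We studied deterministic line search methods with $n$-step quadratic termination, one gradient per iteration, and at most $M$ forward trial steps per line search on quadratics. For fixed $M\ge2$, their optimal dimension-free iteration complexity under (A1) and (A2) is $\varepsilon^{-5/2+o(1)}$. Within this class, the factor $n$ in the bound for `NCG` can be reduced to $n^{1/5+o(1)}$, but no change of directions, restarts or preconditioner removes it. A single backward trial step does remove it, at no extra evaluation cost on quadratics.

Our bounds determine the exponents but leave a subpolynomial gap, and for $M=1$ we have only the lower bound. The lower bound does not cover randomized methods, methods that use full gradients at trial points, or methods that need more than $n$ iterations on some quadratics. We have not tested `NCG-back` numerically.

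### References

1. D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* **274** (2018). arXiv:1706.02235.
2. B. Bollobás and I. Leader. The angel and the devil in three dimensions. *J. Combin. Theory Ser. A* **113** (2006), 176–184.
3. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* **184** (2020), 71–120.
4. R. Chan-Renous-Legoubin and C. W. Royer. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO J. Comput. Optim.* **10** (2022), 100044.
5. J. H. Conway. The angel problem. In *Games of No Chance*, MSRI Publ. **29** (1996), 3–12.
6. S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023).
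7. R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026).
8. Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *Proc. ICML* (2020).
9. A. Forsgren and T. Odland. On the equivalence of the method of conjugate gradients and quasi-Newton methods on quadratic problems. arXiv:1503.01892 (2015).
10. M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Stand.* **49** (1952), 409–436.
11. S. Karimi and S. Vavasis. Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613 (2021).
12. M. Kutz. Conway's Angel in three dimensions. *Theoret. Comput. Sci.* **349** (2005), 443–451.
13. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
14. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer (2004).
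15. A. Neumaier, M. Kimiaei, and B. Azmi. Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. *Numer. Algorithms* (2024).
16. J. Stoer. On the relation between quadratic termination and convergence properties of minimization algorithms. Part I. *Numer. Math.* **28** (1977), 343–366.
17. J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* **8** (1973), 135–152.
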